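\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hc}{\hat{c}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hkappa}{\hat{\kappa}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Short Proof of the Feedback Formula for\\
Optimal Consumption with Power Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider investment and consumption over a finite horizon in a
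semimartingale market, for a power utility random field. Assuming that the
problem has a finite value and admits an optimal strategy, we give a short
proof of Nutz's formula for the optimal consumption in terms of the
opportunity process. We keep the trading strategy fixed, change the propensity
to consume by a bounded amount, and compute the effect on expected utility by
Fubini's theorem. The proof does not use convex duality, the martingale
optimality principle or semimartingale characteristics.
\end{abstract}

\section{Introduction}

We study an agent who trades in a semimartingale market, consumes up to a
finite horizon, and has the utility function $U_t(x)=D_t\frac1p x^p$. Here $D$
is a positive process and $p<1$, $p\neq0$. The maximal expected utility that
remains at time $t$ from wealth $x$ has the form $L_t\frac1p x^p$, and $L$ is
known as the \emph{opportunity process}. Nutz~\cite[Theorem~5.1]{Nutz10} proved
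that if the value is finite and an optimal strategy exists, its consumption
$\hc$ and wealth $\hX$ obey the \emph{feedback formula}
\[
  \hc_t=(D_t/L_t)^{1/(1-p)}\,\hX_t .
\]
Our purpose is to give an elementary proof of this result, including the
construction of $L$, under these two assumptions.

In Markovian models, the formula is the first-order condition in the
Hamilton--Jacobi--Bellman equation; see Merton~\cite{Merton} and Stoikov and
Zariphopoulou~\cite{SZ}. For continuous prices, related formulas are obtained
from backward stochastic differential equations by Schroder and
Skiadas~\cite{SS} and, on an infinite horizon, by Abi Jaber et al.~\cite{AGHH}.
We know of two proofs for general semimartingales. The original
one~\cite{Nutz10} assumes bounds on $D$ and absence of arbitrage. It combines
the duality theorem of Karatzas and \v{Z}itkovi\'c~\cite{KZ}, a martingale
property of the dual optimizer, and the martingale optimality principle. The
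second, due to Nutz~\cite[Section~3.1]{Nutz12}, needs only a finite value and
an optimal strategy and allows portfolio constraints. It also starts from the
martingale optimality principle. It then computes the drift rate of the value
process from the joint characteristics of $L$ and the asset returns, and uses a
separate lemma for competitors whose expected utility may be $-\infty$.

The second proof is the closest to ours, and we work in its generality. We
borrow from it the idea of changing only the \emph{propensity to consume},
the ratio of consumption to wealth, and of maximizing $k\mapsto U_t(k)-L_tk$
pointwise. The simplification comes from moving \emph{at most one unit} towards
the maximizer. The ratio of new to old wealth is then bounded above and away
from zero and has Lipschitz paths, so Fubini's theorem gives the change in
expected utility exactly. The integrand in this expression is strictly positive
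wherever the feedback formula fails, which proves the result. The same
computation covers both signs of $p$ and involves no limit or localization.
Stochastic calculus is needed only to write wealth as a stochastic exponential.

The comparison is one step of Howard's policy improvement~\cite{Howard}; see
Jacka and Mijatovi\'c~\cite{JM} for continuous time. Identities like our
Lemma~\ref{le:gain} are called performance difference formulas in Markovian
control (Kakade and Langford~\cite{KL}, Zhao, Tang and Yao~\cite{ZTY}). No
result from these works is used below.

Section~\ref{se:problem} sets up the problem. In Section~\ref{se:opp} we obtain
$L$ directly from an optimal strategy, and Section~\ref{se:feedback} proves the
feedback formula. Notation from stochastic calculus follows Jacod and
Shiryaev~\cite{JS}.

\section{The Optimization Problem}\label{se:problem}

\paragraph{Financial Market.}
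The model is that of~\cite{Nutz10}, with intermediate consumption. Let
$T\in(0,\infty)$ and let $(\Omega,\cF,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual
conditions, with $\cF_0$ trivial. The returns of the risky assets form an
$\R^d$-valued c\`adl\`ag semimartingale $R$ starting at zero, and the interest
rate is zero. Portfolio constraints are given by arbitrary sets
$\sC_t(\omega)\subseteq\R^d$ containing the origin; the unconstrained problem
is $\sC\equiv\R^d$. Statements about paths are understood outside a null set.

\paragraph{Trading Strategies and Consumption.}
Fix an initial capital $x_0>0$. Consider a predictable $R$-integrable process
$\pi$ with values in $\sC$, the portfolio proportions, and an optional
consumption rate $c\geq0$ with $\int_0^Tc_t\,dt<\infty$. Their wealth process
$X$ solves
\[
  X_t=x_0+\int_0^tX_{s-}\pi_s\,dR_s-\int_0^tc_s\,ds .
\]
We call $(\pi,c)$ \emph{admissible} if $X>0$, $X_->0$ and $c_T=X_T$.

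It is convenient to use the propensity to consume $\kappa:=c/X$ as the control.
The paths of $X$ are bounded away from zero, so $\kappa$ belongs to
\[
  \cK:=\Big\{\kappa\geq0\text{ optional}:\
  \int_0^T\kappa_t\,dt<\infty,\ \kappa_T=1\Big\}.
\]
The wealth equation becomes $dX=X_-(\pi\,dR-\kappa\,dt)$, whose solution is
\begin{equation}\label{eq:wealth}
  X_t=x_0\,\cE\Big(\int\pi\,dR\Big)_t\,\exp\Big(-\int_0^t\kappa_s\,ds\Big).
\end{equation}
This process and its left limits are strictly positive if and only if
$\pi^\top\Delta R>-1$; see~\cite[I.4.61 and II.8a]{JS}. Conversely, for any
such $\pi$ and \emph{any} $\kappa\in\cK$, formula~\eqref{eq:wealth} and
$c:=\kappa X$ define an admissible strategy. We write $\cA$ for the set of
these pairs $(\pi,\kappa)$ and $X(\pi,\kappa)$ for the
process~\eqref{eq:wealth}.

\paragraph{Preferences.}
Let $\mu^\circ$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$;
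integrals $\int_t^T\cdots\,\mu^\circ(ds)$ always include this mass. Let $D>0$
be c\`adl\`ag and adapted with $E[\int_0^TD_t\,\mu^\circ(dt)]<\infty$. For
$p\in(-\infty,0)\cup(0,1)$, put
\[
  U_t(x):=D_t\tfrac1p x^p,\qquad \beta:=\frac1{1-p},
\]
with $0^p=\infty$ if $p<0$. The expected utility of a strategy and the value of
the problem are
\[
  \Phi(\pi,\kappa):=
  E\Big[\int_0^TU_t\big(\kappa_tX_t(\pi,\kappa)\big)\,\mu^\circ(dt)\Big],
  \qquad u(x_0):=\sup_{\cA}\Phi .
\]
As $U$ has constant sign, its expectations and conditional expectations are
always defined, possibly with infinite values. Consuming at the constant rate
$x_0/(1+T)$ without trading shows that $u(x_0)>-\infty$.

\textbf{We assume throughout} that
\begin{equation}\label{eq:standing}
  u(x_0)<\infty\quad\text{and}\quad
  \Phi(\hpi,\hkappa)=u(x_0)\ \text{ for some }(\hpi,\hkappa)\in\cA .
\end{equation}
We fix any such optimal strategy and set $\hX:=X(\hpi,\hkappa)$ and
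$\hc:=\hkappa\hX$.

\begin{Remark}\label{rk:existence}
Theorem~5.1 of~\cite{Nutz10} is stated for the unconstrained problem with
$u(x_0)<\infty$, where $D$ lies between two positive constants and the prices
$\cE(R)$ admit an equivalent $\sigma$-martingale measure. These conditions are
known to imply the existence of an optimal strategy (\cite[Theorem~3.10]{KZ},
quoted in~\cite[Proposition~2.3]{Nutz10}). That setting is therefore a special
case of~\eqref{eq:standing}. Our proofs use only the optimality of
$(\hpi,\hkappa)$, and nothing about how it was obtained.
\end{Remark}

\section{The Opportunity Process}\label{se:opp}

Let $\cA(\pi,\kappa,t)$ consist of the admissible strategies that agree with
$(\pi,\kappa)$ on $[0,t]$. As in~\cite[Proposition~3.1]{Nutz10}, the
\emph{opportunity process} is the c\`adl\`ag process $L$ such that, for all
$(\pi,\kappa)\in\cA$ and $t\in[0,T]$,
\begin{equation}\label{eq:defL}
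  L_t\tfrac1p X_t(\pi,\kappa)^p=
  \esssup_{(\pi',\kappa')\in\cA(\pi,\kappa,t)}
  E\Big[\int_t^TU_s\big(\kappa'_sX_s(\pi',\kappa')\big)\,\mu^\circ(ds)
  \Big|\cF_t\Big].
\end{equation}
Clearly there is at most one such process. To construct it, note that
$\xi:=\int_0^TD_s\hc_s^{\,p}\,\mu^\circ(ds)$ has the finite mean $p\,u(x_0)$.
Taking the c\`adl\`ag version of the martingale $E[\xi|\cF_t]$, we define
\begin{equation}\label{eq:V}
  V_t:=E[\xi|\cF_t]-\int_0^tD_s\hc_s^{\,p}\,ds
  =E\Big[\int_t^TD_s\hc_s^{\,p}\,\mu^\circ(ds)\Big|\cF_t\Big].
\end{equation}
The next proof is the usual switching argument
(cf.~\cite[Remark~3.3]{Nutz10}).

\begin{Prop}\label{pr:L}
Under~\eqref{eq:standing}, the opportunity process exists and equals
$L=V/\hX^p$. Moreover, $L>0$, $L_->0$ and $L_T=D_T$.
\end{Prop}

\begin{proof}
Set $L:=V/\hX^p$. This process is c\`adl\`ag, and $L_T=D_T$ because
$\hc_T=\hX_T$. We have $V_t\geq E[D_T\hX_T^p|\cF_t]$, and a c\`adl\`ag
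martingale with strictly positive terminal value has paths bounded away from
zero~\cite[III.3.6]{JS}. Thus $L,L_->0$.

Relation~\eqref{eq:defL} is clear for $t=T$, so fix $t<T$. For
$(\pi,\kappa)\in\cA$ with wealth $X$, let
\[
  \Gamma(\pi,\kappa):=
  E\Big[\int_t^TU_s(\kappa_sX_s/X_t)\,\mu^\circ(ds)\Big|\cF_t\Big].
\]
The conditional expected utility from $[t,T]$ is then
$X_t^p\,\Gamma(\pi,\kappa)$, and $\Gamma(\hpi,\hkappa)=L_t/p$. Given
$A\in\cF_t$, we can \emph{switch} from one admissible strategy to another by
using the second on $A\times(t,T]$ and the first elsewhere. The result is
admissible. By~\eqref{eq:wealth}, the ratios $X_s/X_t$, $s\geq t$, depend only
on the controls used after~$t$. Hence the switched strategy has the $\Gamma$ of
the second strategy on $A$ and that of the first on $A^c$.

Switch from $(\hpi,\hkappa)$ to an arbitrary $(\pi,\kappa)\in\cA$ on
$A:=\{\Gamma(\pi,\kappa)>L_t/p\}$. This raises the expected utility by
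$E[1_A\hX_t^p(\Gamma(\pi,\kappa)-L_t/p)]$, so optimality forces $P(A)=0$. Thus
$\Gamma\leq L_t/p$ for all admissible strategies, which gives ``$\geq$''
in~\eqref{eq:defL}. Equality is attained by switching from $(\pi,\kappa)$ to
$(\hpi,\hkappa)$ on $A=\Omega$.
\end{proof}

Since $V$ and $\hX^{-p}$ are semimartingales, so is $L$. We shall not need this
fact.

\section{The Feedback Formula}\label{se:feedback}

Define the random function
\[
  f_t(k):=U_t(k)-L_tk,\qquad k\geq0 .
\]
Its first term is the utility of consuming now, and its second term accounts
for the future utility that is given up. The following identity makes this
precise.

\begin{Lemma}\label{le:gain}
Assume~\eqref{eq:standing}. Let $\kappa\in\cK$ be such that
$h:=\kappa-\hkappa$ is uniformly bounded, and let $X:=X(\hpi,\kappa)$. Then
\begin{equation}\label{eq:gain}
  \Phi(\hpi,\kappa)-\Phi(\hpi,\hkappa)
  =E\Big[\int_0^TX_t^p\,\big(f_t(\kappa_t)-f_t(\hkappa_t)\big)\,dt\Big],
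\end{equation}
where both sides may equal $-\infty$ if $p<0$.
\end{Lemma}

\begin{proof}
By~\eqref{eq:wealth}, $G:=(X/\hX)^p=\exp(-p\int_0^\cdot h_t\,dt)$. This process
is bounded and adapted, and $G_s=1-p\int_0^sh_tG_t\,dt$. Since $\xi$ is
integrable, we may apply Fubini's theorem and then condition on $\cF_t$ to get
\begin{align}
  E\Big[\int_0^TG_sU_s(\hc_s)\,\mu^\circ(ds)\Big]
  &=\Phi(\hpi,\hkappa)
    -\int_0^TE\Big[h_tG_t\int_t^TD_s\hc_s^{\,p}\,\mu^\circ(ds)\Big]\,dt\notag\\
  &=\Phi(\hpi,\hkappa)-E\Big[\int_0^Th_tG_tV_t\,dt\Big],\label{eq:fubini}
\end{align}
with all integrals converging absolutely. On the other hand, $X^p=G\hX^p$ and
$V=L\hX^p$ give
\[
  X^p\big(f(\kappa)-f(\hkappa)\big)=U(\kappa X)-G\,U(\hc)-hGV
  \qquad P\otimes dt\text{-a.e.}
\]
The first term on the right has constant sign and the other two are integrable.
Moreover, $U_T(\kappa_TX_T)=G_TU_T(\hc_T)$, because $\kappa_T=\hkappa_T=1$.
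Hence the right-hand side of~\eqref{eq:gain} equals
\[
  \Phi(\hpi,\kappa)-E\Big[\int_0^TG_sU_s(\hc_s)\,\mu^\circ(ds)\Big]
  -E\Big[\int_0^Th_tG_tV_t\,dt\Big],
\]
and~\eqref{eq:fubini} completes the proof.
\end{proof}

\begin{Thm}\label{th:main}
Let $u(x_0)<\infty$ and let $(\hpi,\hkappa)$ be any optimal strategy, with
wealth $\hX$ and consumption $\hc$. Then
\begin{equation}\label{eq:feedback}
  \hkappa_t=\Big(\frac{D_t}{L_t}\Big)^\beta
  \qquad\text{and}\qquad
  \hc_t=\Big(\frac{D_t}{L_t}\Big)^\beta\hX_t
\end{equation}
hold $P\otimes\mu^\circ$-a.e. In particular, $\hc$ has a c\`adl\`ag version.
For this version, \eqref{eq:feedback} holds for all $t\in[0,T]$, $P$-a.s.
\end{Thm}

\begin{proof}
Let $\kappa^*:=(D/L)^\beta$. By Proposition~\ref{pr:L}, this is a strictly
positive, c\`adl\`ag, adapted process with $\kappa^*_T=1=\hkappa_T$. Since
$f_t'(k)=D_tk^{p-1}-L_t$, the function $f_t$ is strictly increasing on
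$[0,\kappa^*_t]$ and strictly decreasing on $[\kappa^*_t,\infty)$. Put
\[
  \kappa:=\hkappa+\max\big\{-1,\,\min\{1,\,\kappa^*-\hkappa\}\big\}.
\]
Then $\kappa$ lies between $\hkappa$ and $\kappa^*$ and
$|\kappa-\hkappa|\leq1$. In particular, $\kappa\in\cK$ and Lemma~\ref{le:gain}
applies. The integrand in~\eqref{eq:gain} is nonnegative, and it is strictly
positive on $\{\hkappa\neq\kappa^*\}$. The left-hand side is nonpositive by
optimality. Therefore $\hkappa=\kappa^*$ holds $P\otimes dt$-a.e. As it also
holds at $T$, we have~\eqref{eq:feedback} $P\otimes\mu^\circ$-a.e.

Thus $\kappa^*\hX$ is a c\`adl\`ag version of $\hc$. The last assertion follows
because two right-continuous paths that agree $\mu^\circ$-a.e.\ agree on all of
$[0,T]$.
\end{proof}

\begin{Remark}
The relation to the dual problem, from which the formula is deduced
in~\cite{Nutz10}, can now be recovered as a consequence. In the setting of
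Remark~\ref{rk:existence}, the dual optimizer is the marginal utility
$\hY=D\hc^{\,p-1}$ by~\cite[Theorem~3.10]{KZ}. Theorem~\ref{th:main}
and~\eqref{eq:V} then give
\[
  \hY=L\hX^{p-1},\qquad
  \hX_t\hY_t+\int_0^t\hc_s\hY_s\,ds=E[\xi|\cF_t].
\]
For the case with intermediate consumption, these are Proposition~4.2 and the
martingale assertion of Lemma~B.1 in~\cite{Nutz10}.
\end{Remark}

\end{document}
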